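# Worst-Case Rate Analysis for the Monotone Accelerated Proximal Gradient Method: the Leading Constant at $\gamma=2/3$ Is $8/9$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Peypouquet added a correction term, with parameter $\gamma$, to monotone FISTA. For $\gamma=\frac23$ and step size $s=1/L$, they obtained the rate $\mathcal O(k^{-2}(1+\rho)^{-k})$ with $\rho\sim\frac{\mu}{3L}$ on strongly convex composite problems. We show that the best constant for these parameters is $\rho\sim\frac{8\mu}{9L}$ as $\mu/L\to0$. For every fixed $\gamma\in(0,1)$ and $s\le1/L$, we construct finite-dimensional problems which force $\rho\le(\min\{2\gamma,\frac{2+\gamma}3\}+o(1))\mu s$ as $\mu s\to0$. Removing either the correction term or the monotonicity test gives $\rho\ge(1-o(1))\mu s$. Hence, for small $\mu s$, their combination strictly worsens the worst-case linear rate, by a factor that is unbounded as $\gamma\to0$.

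## 1 Introduction

In a real Hilbert space $H$, we study the problem
$$\min_{x\in H}F(x)=f(x)+g(x),\tag{1}$$
where $f$ is $\mu$-strongly convex and $L$-smooth, and $g$ is proper, convex and lower-semicontinuous. Its solution is $x^*$ and its value is $F^*$.

Wang and Peypouquet [13] proposed the method
$$\left\{\begin{aligned}
z_k&=\operatorname{prox}_{sg}(x_k-s\nabla f(x_k)),\\
y_{k+1}&=z_k\ \text{ if }F(z_k)\le F(y_k),\qquad y_{k+1}=y_k\ \text{ otherwise},\\
x_{k+1}&=y_{k+1}+\tfrac{t_k-1}{t_{k+1}}(y_{k+1}-y_k)+\tfrac{t_k}{t_{k+1}}(z_k-y_{k+1})+\tfrac{t_k(\gamma-1)}{t_{k+1}}(z_k-x_k),
\end{aligned}\right.\tag{M-APM}$$
with $s\in(0,1/L]$, $t_0=1$ and $t_{k+1}=\frac12\big(1+\sqrt{1+4t_k^2}\big)$. We take $y_0=x_0$. Step $k$ is *accepted* if it passes the test, and *rejected* otherwise. The choice $\gamma=1$ gives the monotone FISTA (M-FISTA) of Beck and Teboulle [4]. Accepting every step gives the method called G-APM in [13], which is FISTA [3] when $\gamma=1$. The last term in (M-APM) comes from the optimized gradient method [7], and a similar term with variable weight appears in [15].

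None of these methods uses $\mu$, yet they have rates $\mathcal O(k^{-2}(1+\rho)^{-k})$. With $s=1/(2L)$, the constant $\rho\sim\frac\mu{16L}$ was obtained for FISTA in [8] and for M-FISTA in [6]. For FISTA it was raised to $\frac\mu{4L}$ in [1]; see also [14] for the smooth case. In [13], M-FISTA reaches $\frac\mu{4L}$, while both (M-APM) and G-APM reach $\frac{\mu}{3L}$ with $\gamma=\frac23$ and $s=1/L$. These bounds suggest that the correction helps and that the test costs nothing. We show that the worst-case rates behave differently.

Given $\mu,L,s,\gamma$, say that $\rho$ is *guaranteed* if there is a constant $C$ such that
$$F(y_k)-F^*\le\frac{C\|x_0-x^*\|^2}{k^2}(1+\rho)^{-k}\tag{2}$$
for all $k\ge1$, all spaces $H$, all problems (1) and all $x_0$. Let $\rho^*_\gamma$ be the supremum of the constants guaranteed for (M-APM). Our results are the following; see also Table 1.

- For fixed $\gamma\in(0,1)$ and each integer $N\ge2$, we have $\rho^*_\gamma\le(c_N(\gamma)+o(1))\mu s$ as $\mu s\to0$, where
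$$c_N(\gamma)=\frac{2N+2\gamma(N-1)^2}{N(N+1)}.\tag{3}$$
Note that $c_2(\gamma)=\frac{2+\gamma}3<1$, and that $c_N(\gamma)\to2\gamma$ as $N\to\infty$.
- At $\gamma=\frac23$ this bound is attained: $\rho^*_{2/3}\sim\frac89\mu s$ as $\mu s\to0$, for any $s\le 1/L$. Thus the leading constant of [13] can be multiplied by $\frac83$, and by no more. Unlike in [13], our prefactor $C$ is not explicit.
- The corresponding suprema for M-FISTA, and for G-APM with fixed $\gamma\in(0,1)$, are at least $(1-o(1))\mu s$.

**Table 1.** Leading-order constants $\rho$ as $\mu/L\to0$. The last column uses $s=1/L$.

| Method | Bound in [13] | This paper |
|---|---|---|
| (M-APM), $\gamma=2/3$ | $\mu/(3L)$ | exactly $8\mu/(9L)$ |
| (M-APM), $\gamma<2/3$ | $\gamma\mu/(2L)$ | between $\gamma\mu/L$ and $\inf_Nc_N(\gamma)\,\mu/L$ |
| M-FISTA | $\mu/(4L)$, with $s=1/(2L)$ | at least $\mu/L$ |
| G-APM, $\gamma=2/3$ | $\mu/(3L)$ | at least $\mu/L$ |

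Our examples are sums of planar spirals, completed by convex interpolation as in [12]. Spreading the frequencies of such spirals is an idea of Pokutta and Stellato [10], also used in [9], where an extra coordinate starts the orbit from rest. Those works treat methods with constant coefficients and no test. Spirals also appear in [11] for the Nesterov flow, and in [2], where a restart test never fires. Here the test fires on a positive fraction of the steps, and this causes the slowdown.

Section 2 reduces the analysis to an autonomous iteration. Section 3 constructs the examples, and Section 4 proves the matching rate for $\gamma=\frac23$. Section 5 treats the other methods, and Section 6 concludes.

## 2 Energy estimations

### 2.1 Preliminaries

Replacing $F$ by $s(F(x^*+\cdot)-F^*)$, we work under the following assumption.

**Hypothesis 2.1.** We have $s=1$, $x^*=0$, $F^*=0$ and $\gamma\in(0,1]$. The function $f$ is $1$-smooth and $q$-strongly convex, where $q\in(0,1)$ is the original value of $\mu s$.

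Write $Tx=\operatorname{prox}_g(x-\nabla f(x))$ and $b=1-\gamma$.

**Lemma 1.** *Let $z=Tx$ and $G=x-z$. There are $p\in H$ and $B\ge0$ such that, for all $u,x'\in H$,*
$$\|z-u\|^2\le(1-q)\|x-u\|^2+2\big(F(u)-F(z)-B\big),\tag{4}$$
$$F(u)\ge F(z)+\langle p,u-z\rangle+\tfrac q2\|u-z\|^2,\tag{5}$$
$$2qF(z)\le\|p\|^2\le\min\{2B,\langle p,G\rangle\},\tag{6}$$
$$\|Tx-Tx'\|\le(1-q)\|x-x'\|,\tag{7}$$
$$B\ge\|z-T(x-\tfrac23G)\|^2.\tag{8}$$

*Proof.* The function $\phi=\frac12\|\cdot\|^2-f$ is convex and $(1-q)$-smooth, and $T=\operatorname{prox}_g\circ\nabla\phi$. This gives (7).

Let $D_\phi(u,x)=\phi(u)-\phi(x)-\langle\nabla\phi(x),u-x\rangle$, and set $B=D_\phi(z,x)$ and $p=\nabla\phi(x)-\nabla\phi(z)$. The point $z$ minimizes the $1$-strongly convex function $F+D_\phi(\cdot,x)$. This yields (4), which is the usual three-point inequality [5], as well as $p\in\partial F(z)$, which is (5). Minimizing both sides of (5) gives the first inequality in (6). The others are standard for a $1$-smooth convex function.

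Finally, let $\hat x=x-\frac23G$ and $\pi=\nabla\phi(x)-\nabla\phi(\hat x)$. Then $\frac23\langle\pi,G\rangle\ge\|\pi\|^2$, so
$$B=D_\phi(z,\hat x)+D_\phi(\hat x,x)+\tfrac13\langle\pi,G\rangle\ge\|\pi\|^2\ge\|Tx-T\hat x\|^2.\qquad\square$$

Set $G_k=x_k-z_k$, $v_k=x_k-y_k$ and $\delta_k=F(z_k)-F(y_k)$. Let $\theta_k=1$ for accepted steps and $\theta_k=0$ for rejected ones. The last line of (M-APM) reads
$$t_{k+1}v_{k+1}=t_k(v_k-\gamma G_k)-(y_{k+1}-y_k).\tag{9}$$
Letting $k\to\infty$ leads to
$$v_{k+1}=v_k-\gamma G_k,\qquad y_{k+1}=y_k+\theta_k(z_k-y_k).\tag{10}$$

An *orbit* of length $n$ consists of vectors $x_k,y_k,z_k,p_k$ and numbers $\theta_k\in\{0,1\}$, $B_k$, $F(y_k)$, $F(z_k)$, describing $n$ steps of (10), such that:

- $F(y_k)\ge\frac q2\|y_k\|^2$ and $F(y_{k+1})=F(y_k)+\theta_k\delta_k$;
- $\delta_k\le0$ if $\theta_k=1$, and $\delta_k\ge0$ if $\theta_k=0$;
- (4)–(7) hold for these data, with $u$ ranging over the $y_j$ and $z_j$;
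- if $\gamma=\frac23$, then $B_k\ge\|z_k-z_{k+1}\|^2$ whenever $\theta_k=0$ and $k+1<n$.

For G-APM, the second condition is replaced by $\theta_k\equiv1$. For iterates and orbits alike, we use the energy
$$E_k=F(y_k)+\frac1{2\gamma}\|v_k\|^2.$$

**Lemma 2.** *Suppose that $E_n\le Ce^{-\beta n}E_0$ for every orbit of every length $n$. Then every $\rho\in(0,e^\beta-1)$ is guaranteed.*

*Proof.* Taking $u=0$ in (4) gives $\|z_k\|^2+2F(z_k)+2B_k\le\|x_k\|^2$. Hence the values and squared norms arising in step $k\ge1$, including $E_{k+1}$, are at most $C'E_k$, with $C'=C'(q,\gamma)$. Likewise, $E_1\le C'\|x_0\|^2$.

Take $\beta'<\beta$ and $n$ with $Ce^{-\beta n}<e^{-\beta'n}$. We claim that $E_{k+n}\le e^{-\beta'n}E_k$ for all $k$ beyond a threshold independent of the problem.

Otherwise, take violations with $k\to\infty$, and rescale them so that $E_k=1$. Along a subsequence, the $n$ decisions are constant, while the values and the Gram matrices of the vectors converge. Realize the limiting Gram matrix in a Euclidean space. By (9) and Lemma 1, the result is an orbit; its last condition follows from (7) and (8). It has $E_0=1$ and $E_n\ge e^{-\beta'n}$, a contradiction.

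Thus $E_k\le C''e^{-\beta'k}\|x_0\|^2$ uniformly. Choosing $\beta'>\log(1+\rho)$ gives (2). $\square$

### 2.2 Energy decrease

Along an orbit, write $a_k=\|G_k\|$ and $D_k=E_k-E_{k+1}$. Since $y_k+v_{k+1}=bx_k+\gamma z_k$, we have
$$\|y_k+v_{k+1}-u\|^2=b\|x_k-u\|^2+\gamma\|z_k-u\|^2-\gamma ba_k^2.\tag{11}$$
Using (4) with $u=y_k$, we get
$$D_k\ge\tfrac q2\|v_k\|^2+(1-\theta_k)\delta_k+\tfrac b2a_k^2+B_k\ge0.\tag{12}$$
It therefore suffices to consider orbits with positive energy. We put $\lambda_k=\log(E_k/E_{k+1})\ge D_k/E_k$. The next estimate uses the classical position–velocity cross term.

**Proposition 3.** *Let $\gamma<1$. With constants depending only on $\gamma$,*
$$q\,|F(y_k)-F(y_{k+1})|=O(\sqrt q)D_k,\tag{13}$$
$$\sum_{k<n}\frac q{E_k}\Big(\theta_k\|v_k\|^2-\gamma\langle y_{k+1},G_k\rangle\Big)=O(\sqrt q)\Big(1+\sum_{k<n}\lambda_k\Big).\tag{14}$$

*Proof.* By (12), $a_k^2=O(D_k)$ and $a_k\|v_k\|=O(D_k/\sqrt q)$. Now (13) follows from $|F(y_k)-F(y_{k+1})|\le D_k+a_k\|v_k\|+a_k^2$.

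The quantity $J_k=\langle y_k,v_k\rangle$ satisfies $|J_k|\le E_k/\sqrt q$ and
$$J_{k+1}-J_k=\theta_k\|v_k\|^2-\gamma\langle y_{k+1},G_k\rangle-\theta_k\langle G_k,v_k\rangle.$$
Multiply by $q/E_k$ and sum, noting that $|J_{k+1}|(E_{k+1}^{-1}-E_k^{-1})\le\lambda_k/\sqrt q$. $\square$

A *block* is an accepted step together with the maximal, possibly empty, run of rejected steps preceding it.

## 3 Convergence analysis I: lower bounds

Fix $\gamma\in(0,1)$ and $N\ge2$, and put $\kappa=N\gamma$ and $\beta=(N-1)\gamma$. The trajectory will circle the solution, mostly in blocks of length $N$. These blocks reduce the velocity faster than the distance to the solution. Occasional runs of accepted steps restore the ratio between the two.

### 3.1 A periodic pattern

Let $M$ be a large integer, and set
$$A=\left\lceil\frac{(N+1)\beta M^2}{N(1+(N-3)\gamma)}\right\rceil,\qquad P=2M+AN.$$
In this subsection, implicit constants depend only on $N$ and $\gamma$.

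Define a $P$-periodic sequence $(\ell_k)_{k\in\mathbb Z}$ by $\ell_k=-1-(N-1)\min\{k,2M-k\}$ for $1\le k\le2M$, followed by $A$ copies of $(N-2,N-3,\dots,0,-1)$. Let $d_k=\gamma\ell_k+1/M$. Declare $k$ accepted if $\ell_k<0$, or equivalently $d_k<0$.

Number the blocks by $n_{k+1}=n_k+\theta_k$, and let $k'$ be the last accepted index before $k$. Define heights by $r_0=0$ and $r_k=r_{k'}+d_k$. Then $r_k+\bar ck/2$ is periodic, where
$$\bar c=-\frac2P\sum_{k=1}^P\theta_kd_k=\frac{2(\beta M^2+\gamma A)}{NA}+O(1/M)=c_N(\gamma)+O(1/M).\tag{15}$$

Let $\bar r_n$ be the height at the accepted index of block $n$. The second differences of $\bar r$ belong to $\{0,\pm\beta\}$, and $0\le r_k-\bar r_{n_k}\le\beta$. Put $\pi_k=\frac12(\bar r_{n_k+1}-\bar r_{n_k-1})$.

We next define the radial and tangential components, $\varrho_k$ and $\tau_k$, of the future subgradients. Let $\varrho$ be the periodic solution of
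$$\varrho_{k+1}-b\varrho_k=d_k-d_{k+1}+\kappa\theta_k.\tag{16}$$
The right-hand side is $(2N-1)\gamma$ for $0\le k<M$, and $\gamma$ for $M\le k<P$. Hence $\varrho_k>1$, and
$$\varrho_k-1=\begin{cases}(2N-2)(1-b^k)+O(b^M),&0\le k\le M,\\ b^{k-M}(\varrho_M-1),&M\le k\le P.\end{cases}\tag{17}$$

Set $\tau_k=\bar\tau-(\varrho_k-1)\pi_k/\kappa$, where $\bar\tau$ is chosen so that
$$\sum_{k=1}^P\big[\gamma\tau_k+\theta_k(d_k+d_{k+1}+\varrho_{k+1})\big]=0.$$
Since $\pi_k=-\beta k+O(1)$ for $1\le k\le M$, this sum equals
$$\gamma P\bar\tau+\tfrac{N-1}N\beta M^2-2\beta M^2+A(1+(N-3)\gamma)+O(M).$$
Our choice of $A$ thus gives $\bar\tau=O(1/M)$. Because the sum vanishes, there is a periodic sequence $(e_k)$ with
$$\tau_{k+1}-b\tau_k+\theta_k\varrho_{k+1}=e_k-e_{k+1}-\theta_k(d_k+d_{k+1}).\tag{18}$$

Finally, let $h_k=0$ at accepted indices, and $h_k=h_{k+1}+\gamma\big(\frac{\varrho_k+\varrho_{k+1}}2-1\big)$ at rejected ones. By (17), $0\le h_k=O(b^M)$.

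**Lemma 4.** *For $j\ne k$, let $m=n_j-n_k$ and*
$$\Omega_{kj}=h_k-h_j+(\varrho_k-1)\big(r_j-r_k-\tfrac\kappa2m^2\big)+\kappa\tau_km.$$
*For large $M$, we have $\Omega_{kj}<0$ if $m=0$, and $\Omega_{kj}\le O(1/M)\,m^2$ otherwise.*

*Proof.* Within a block, $r$ decreases by $\gamma$ at each step, and $\varrho$ strictly decreases. The slope of $h$ against $r$ between consecutive points lies strictly between their values of $\varrho-1$. This proves the case $m=0$.

For $m\ne0$, write $\Omega_{kj}=h_k-h_j+\kappa\bar\tau m+(\varrho_k-1)\Theta$, where
$$\Theta=r_j-r_k-\pi_km-\tfrac\kappa2m^2\le r_j-\bar r_{n_j}-\tfrac\gamma2m^2\le\beta.$$
The first inequality uses the bound on the second differences of $\bar r$. By periodicity and (17), it is enough to show that $\Theta\le0$ for $1\le k\le3M/2$.

This can fail only if $j$ is rejected and $m^2<2N$, which forces $m<0$ and $k<\sqrt{2N}$. In that range $\bar r$ is concave, with second difference $-\beta$ at $n_k$. Therefore $\bar r_{n_j}-\bar r_{n_k}-\pi_km\le-\beta/2$, and $\Theta\le\beta-\beta/2-\kappa/2<0$. $\square$

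### 3.2 Spirals

Let $\eta,\nu>0$ and $\omega=\sqrt{\kappa\nu}$. Let $\mathcal A$ consist of $\lceil1/\nu\rceil$ equally spaced points of $[1,1+\eta]$, and let $\operatorname{av}$ denote the average over $\mathcal A$. Equip $\mathbb C^{\mathcal A}$ with the real inner product $\operatorname{av}\operatorname{Re}(\bar zz')$. With $\varsigma_0=0$ and $\varsigma_k=\varsigma_{k'}+e_k$, define
$$z_k(\alpha)=\exp\big(\nu r_k+\mathrm i\alpha\omega(n_k+\nu\varsigma_k)\big),\qquad y_k=z_{k'},\qquad\Phi_k=\big(\tfrac\nu2+\nu^2h_k\big)\|z_k\|^2.$$
Then $\Phi_k<\Phi_{k'}$ at accepted indices, and $\Phi_k>\Phi_{k'}$ at rejected ones. From now on, constants may depend on $M$.

Put $u_k=z_k-y_k$ and $x_k=z_k+G_k$, with $G_k=\nu\Gamma_kz_k$. Equation (10) becomes $G_{k+1}-bG_k=u_k-u_{k+1}$, that is,
$$\frac{z_{k+1}}{z_k}\Gamma_{k+1}-b\Gamma_k=\frac{u_k-u_{k+1}}{\nu z_k}.$$
Here $z_{k+1}/z_k=1+\mathrm i\alpha\omega\theta_k+O(\nu)$. The numerator on the right is $z_k-z_{k+1}$ if $\theta_k=0$, and $2z_k-z_{k'}-z_{k+1}$ if $\theta_k=1$. Expanding the exponentials, the right-hand side is
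$$d_k-d_{k+1}+\alpha^2\kappa\theta_k+\mathrm i\alpha\omega\big(e_k-e_{k+1}-\theta_k(d_k+d_{k+1})\big)+O(\nu).$$
Since $b<1$, this periodic linear system is uniformly invertible for small $\nu$. We take its periodic solution, which satisfies
$$\Gamma_k(\alpha)=\varrho_k(\alpha)+\mathrm i\alpha\omega\tau_k(\alpha)+O(\nu).\tag{19}$$
Here $\varrho(\alpha)$ and $\tau(\alpha)$ solve (16) and (18) with $\alpha^2\kappa$ in place of $\kappa$. They are smooth in $\alpha$, differ from $\varrho$ and $\tau$ by $O(\eta)$, and satisfy $\varrho_k(\alpha)\ge\varrho_k>1$.

**Lemma 5.** *Let $\epsilon\in(0,\frac12)$. For every large $M$, there is $\eta>0$ such that, for all small $\nu$ and all $j\ne k$,*
$$\Phi_j>\Phi_k+\langle G_k,z_j-z_k\rangle+\tfrac{(1-\epsilon)\nu}2\|z_j-z_k\|^2.\tag{20}$$

*Proof.* Write $\xi=z_j/z_k-1=Re^{\mathrm i\alpha\varphi}-1$, where $R=e^{\nu(r_j-r_k)}$ and $\varphi=\omega(m+\nu(\varsigma_j-\varsigma_k))$. Put
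$$\Delta=\operatorname{av}|\xi|^2=(R-1)^2+2R\operatorname{av}(1-\cos\alpha\varphi).$$
After division by $\nu\|z_k\|^2$, inequality (20) reads
$$\nu(h_k-R^2h_j)+X+\operatorname{av}(\operatorname{Im}\Gamma_k\operatorname{Im}\xi)<\tfrac\epsilon2\Delta,\tag{21}$$
where $X=\operatorname{av}[(\operatorname{Re}\Gamma_k-1)(R\cos\alpha\varphi-1)]$.

For fixed $j,k$ and $\nu\to0$, we have
$$\operatorname{Re}\xi=\nu\big(r_j-r_k-\tfrac12\alpha^2\kappa m^2\big)+o(\nu),\qquad\operatorname{Im}\xi=\alpha\omega m+o(\omega).$$
The left-hand side of (21), divided by $\nu$, therefore tends to $\Omega_{kj}+O(\eta)(1+m^2)$. The right-hand side, divided by $\nu$, has limit at least $\epsilon\kappa m^2/2$. By Lemma 4, we can fix $M$ large and then $\eta$ small so that the first limit is smaller for every pair.

Suppose now that (21) fails along a sequence $\nu\to0$. By periodicity and the preceding paragraph, we may assume that $k$ is fixed and $|m|\to\infty$. Then $|\log R|\asymp\nu|m|$ and $\varphi\sim\omega m$. After extraction, there are three cases. In the first two, the averages differ from the corresponding integrals by $o(1)$, because $\nu|\varphi|\to0$.

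1. If $\nu|m|\to0$, then $\Delta\ge c\min\{\nu m^2,1\}$ for some $c>0$. Since $\operatorname{Re}\Gamma_k>1$, we get $X\le O(|R-1|)=o(\Delta)$.
2. If $\nu|m|$ has a finite positive limit, then $R$ is bounded, $\Delta$ is bounded away from zero, and $|\varphi|\to\infty$. The Riemann–Lebesgue lemma gives $X<0$ eventually.
3. If $\nu|m|\to\infty$, then $|\log R|\to\infty$, and $X\le O(R)=o(\Delta)$.

In each case $\nu=o(\Delta)$. The other two terms on the left of (21) are at most $O(\nu)+O(\sqrt{\nu\Delta})=o(\Delta)$. This is a contradiction. $\square$

### 3.3 The objective function

**Theorem 6.** *Let $\gamma\in(0,1)$, $N\ge2$ and $\varepsilon>0$. If $\mu s$ is small enough, there are a Euclidean space of dimension at most $2\lceil1/(\mu s)\rceil+1$, a Lipschitz convex function $g$, a point $x_0=y_0$ and a constant $c>0$ such that (M-APM), applied with $f=\frac\mu2\|\cdot\|^2$, satisfies*
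$$F(y_k)-F^*\ge c\,e^{-(c_N(\gamma)+\varepsilon)\mu sk}\qquad\text{for all }k\ge0.$$

*Proof.* Let $\nu_0=q/(1-q)$ and $\nu=\nu_0/(1-2\epsilon)$. By (15), for $\epsilon$ small, $M$ large and $q$ small, Lemma 5 applies and $\bar c\nu\le(c_N(\gamma)+\varepsilon)q$.

Choose a large $k_0\equiv1\pmod P$, so that $\theta_{k_0-1}=\theta_{k_0}=1$. We prescribe acceptance for $0\le k\le k_0$, and the periodic decisions afterwards.

*The coefficients $t_k$.* Keep the points $z_k$, and let $\tilde x_k$ satisfy the last line of (M-APM) with these decisions. In that line, $\tilde x_k$ has the nonzero coefficient $bt_k/t_{k+1}$, and $y_0$ does not appear. We can thus choose $\tilde x_0$ so that $\tilde x_{k_0}=x_{k_0}$.

Let $\tilde G_k=\tilde x_k-z_k$. Comparing (9) with (10) gives
$$\|\tilde G_{k+1}-G_{k+1}\|\le b\|\tilde G_k-G_k\|+O(\|z_k\|/k),\qquad k\ge k_0.$$
As $\|z_{k+1}\|/\|z_k\|=1+O(\nu)$, it follows that $\|\tilde G_k-G_k\|=O(\|z_k\|/k_0)$.

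The strict inequalities (20) imply that the $z_k$ are distinct. Periodicity and the bound $\|z_j-z_k\|\ge|R-1|\|z_k\|$ then give $\inf_{j\ne k}\|z_j-z_k\|/\|z_k\|>0$. Since $\nu_0<(1-\epsilon)\nu$, for large $k_0$ we obtain
$$\Phi_j\ge\Phi_k+\langle\tilde G_k,z_j-z_k\rangle+\tfrac{\nu_0}2\|z_j-z_k\|^2\tag{22}$$
whenever $j,k\ge k_0$.

*The first steps.* On $\mathbb R$, let $\hat\Phi(\zeta)=\frac\Lambda2\zeta^2+\zeta$ for $\zeta\ge0$, and $+\infty$ otherwise. Run the recursion with all steps accepted and
$$\hat z_k=\operatorname{prox}_{\hat\Phi}(\hat x_k)=\max\{\hat x_k-1,0\}/(1+\Lambda).$$
As $\Lambda\to\infty$, we have $\hat x_k\to b^k\hat x_0/t_k$. Choose $\hat x_0$ so that this limit exceeds $1$ for $k<k_0$ and is less than $1$ for $k=k_0$. For large $\Lambda>\nu_0$,
$$\hat z_0>\dots>\hat z_{k_0-1}>0=\hat z_{k_0}.$$
Thereafter $\hat x_k<1$, $\hat z_k=0$ and $\hat x_k\to0$. In particular, decisions after $k_0$ do not affect this coordinate.

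For $K>0$, form the data
$$Z_k=(K\hat z_k,z_k),\qquad W_k=(K(\hat x_k-\hat z_k),\tilde G_k),\qquad V_k=K^2\hat\Phi(\hat z_k)+\Phi_k.$$
They satisfy the analogue of (22) for $j,k\ge k_0$. For the remaining pairs $j\ne k$, the first coordinate contributes a margin of at least $c'K^2$, with $c'>0$, while the other terms are bounded. For large $K$, the inequality therefore holds for all $j,k\ge0$, and $V_0>\dots>V_{k_0}$.

*Interpolation.* Define
$$\Phi(u)=\sup_{k\ge0}\big\{V_k+\langle W_k,u-Z_k\rangle+\tfrac{\nu_0}2\|u-Z_k\|^2\big\}.$$
Then $\Phi(Z_k)=V_k$ and $W_k\in\partial\Phi(Z_k)$. All the data tend to zero, so $\min\Phi=\Phi(0)=0$.

Take $F=(1-q)\Phi$, $f=\frac q2\|\cdot\|^2$ and $g=F-f$. The function $g$ is a supremum of affine functions with bounded slopes, and $T=\operatorname{prox}_\Phi$. Start (M-APM) at $Z_0+W_0$. Step $0$ is accepted by (4). By induction, the trial points are the $Z_k$ and the decisions are the prescribed ones. Hence $F(y_k)\asymp e^{-\bar c\nu k}$. Dividing $f$ and $g$ by $s$ restores the original step size. $\square$

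## 4 Convergence analysis II: the exact constant for $\gamma=2/3$

In this section, $\gamma=\frac23$, $\sigma=1-\frac23q$, and we consider orbits of (M-APM). Each block of length greater than two leaves a deficit relative to the rate $\frac89q$. We show that extra dissipation in that block and the next one covers it.

### 4.1 Estimates within a block

Label the steps of a block $1,\dots,N$, so that $y_1=\dots=y_N$ and $y_{N+1}=z_N$. For $l<N$, we have $x_{l+1}=\frac13x_l+\frac23z_l$ and $z_l-z_{l+1}=G_{l+1}-\frac13G_l$. By (7),
$$a_{l+1}\le\sigma a_l.\tag{23}$$
Let $u$ be one of the $y_j$ or $z_j$. If $F(u)\le F(y_1)$, or if $l=N$, then (4) and (11) give
$$\|z_N-u\|^2\le(1-q)\sigma^{N-l}\|x_l-u\|^2+2(F(u)-F(z_N)).\tag{24}$$

Put $r=\sqrt{2qF(z_N)}$. By (6), $r\le\|p_N\|\le a_N$ and $B_l\ge r^2/2$. The functions
$$\psi(a)=\tfrac1{18}(3a-r)(a-r),\qquad\Psi(x)=\tfrac16x^2+\tfrac29xr+\tfrac1{54}r^2$$
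satisfy, by completing the square,
$$\tfrac13xa\le\psi(a)+\Psi(x),\qquad\text{and}\qquad\Psi(x)\le\tfrac{11}{27}x^2\ \text{ for }x\ge r.\tag{25}$$
Split the dissipation as $D_l=R_l+c_l$, where $R_l=\frac q2\|v_l\|^2+\frac29ra_l+\frac49r^2$. By (12),
$$c_l\ge\max\{\delta_l,0\}+\psi(a_l)+\big(B_l-\tfrac12r^2\big),\tag{26}$$
and all three terms are nonnegative.

**Lemma 7.** *If $N\ge2$, then*
$$\delta_{N-1}-\delta_N\le\min\big\{\tfrac34a_N^2,\ \tfrac23a_N^2+\tfrac13c_{N-1}\big\}.\tag{27}$$
*Moreover, for $l\le N-2$,*
$$c_l\ge\tfrac12\sum_{i=l+2}^Na_i^2+\tfrac1{27}a_N^2.\tag{28}$$

*Proof.* By (5) and (6),
$$\delta_{N-1}-\delta_N\le\langle p_{N-1},G_N-\tfrac13G_{N-1}\rangle\le\|p_{N-1}\|a_N-\tfrac13\|p_{N-1}\|^2.$$
This is at most $\frac34a_N^2$, and also at most $\frac12a_N^2+\frac13B_{N-1}$. Now (26) gives (27).

For $1<i<N$, use (4) at step $i$ with $u=z_{i-1}$, together with $B_i\ge\|z_i-z_{i+1}\|^2$, to get
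$$\delta_{i-1}-\delta_i\ge\tfrac12a_i^2-\tfrac13a_{i-1}a_i+(a_{i+1}-\tfrac13a_i)^2.$$
Sum over $l<i<N$. Since $\delta_{N-1}\ge0$, inequalities (25) and (26) yield
$$c_l-\tfrac12\sum_{i=l+2}^Na_i^2\ge\sum_{i=l+1}^{N-1}U_i+\tfrac13a_{N-1}a_N-\Psi(a_N),$$
where $U_i=\frac12(a_i-a_{i+1})^2+\frac19a_i^2-\Psi(a_i)+\Psi(a_{i+1})$.

With $y=a_{i+1}\ge r$ and $t=a_i-y\ge0$, we have $U_i\ge\frac19(4t^2-3ty+y^2)\ge0$. In particular, $U_{N-1}+\frac13a_{N-1}a_N\ge\frac49a_N^2$. We conclude because $\frac49-\frac{11}{27}=\frac1{27}$. $\square$

Summing (28), we find
$$a_{l+n}^2\le\frac{4E_l}{n(n-1)}\qquad(n\ge2,\ l+n\le N).\tag{29}$$
At a rejected step, $\frac q2\|v_l\|^2\le D_l\le a_l\|v_l\|$. With (6), this gives
$$F(y_l)\le\frac{a_l^2}{2q},\qquad E_l\le\frac{4a_l^2}{q^2}.\tag{30}$$

Let $\hat c_l=\lambda_l-R_l/E_l\ge c_l/E_l$. Define the *surplus* $S$ and the *deficit* $Y$ of the block by
$$S=\sum_{l=1}^N\hat c_l\ge0,\qquad Y=\frac q6\sum_{l=1}^N(1-2\theta_l)\frac{\|v_l\|^2}{E_l}\le\frac29qN.$$
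We have $a_l^2\le6D_l$ and $r^2\le2qF(y_l)$. Young's inequality applied to $ra_l$ therefore gives
$$\hat c_l\ge\tfrac12\lambda_l-O(q),\tag{31}$$
$$\hat c_l\ge\lambda_l-\tfrac23q-O(\sqrt q)(q+\lambda_l)\qquad\text{if }F(y_l)=O(q)E_l.\tag{32}$$

**Lemma 8.** *There is $C_0$ such that, for small $q$, every block with $qN\ge C_0$ satisfies $Y\le S/2$.*

*Proof.* Let $n=\lceil1/q\rceil$ and $l^*=N-1-n$. By (23), (29) and (30),
$$E_{l^*}\le4q^{-2}\sigma^{2(l^*-n-1)}a_{n+1}^2=O(\sigma^{2N})E_1,\qquad F(y_1)\le\frac{a_{N-1}^2}{2q}=O(q)E_{l^*}.$$
Summing (32) over $l<l^*$ gives $S\ge(\frac23-O(\sqrt q))qN-O(1)$. This exceeds $\frac49qN$ when $qN$ is large. $\square$

### 4.2 Two consecutive blocks

A superscript $+$ refers to the next block, whose steps are $N+1,\dots,N+N^+$. Note that $r^+\le r$.

**Proposition 9.** *Let $\varepsilon>0$. For small $q$, any two consecutive blocks satisfy*
$$Y\le\tfrac12(S+S^+)+\varepsilon qN.$$

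*Proof.* Suppose there are counterexamples with $q\to0$. They have $N\ge2$, $qN\le C_0$ and $S+S^+\le\frac49qN$. After extraction, $\frac23qN\to\tau\in[0,\infty)$. By (31), the $\lambda_l$ in the first block and in the next $\min\{N,N^+\}$ steps add up to $O(qN)$. Write $v=v_{N+1}$.

**Step 1: pairing the blocks.** Given $1\le m<N$, set
$$k=N+1-m,\qquad j=\min\{m,N^+\},\qquad i=k+j-1,\qquad n=N+j.$$
We pair steps $k,\dots,i$ with steps $N+1,\dots,n$. Let
$$w=\tfrac23\sum_{l=k}^NG_l,\qquad\tilde w=x_k-z_N=w+\tfrac13G_N.$$
Since $v_k=v+w$, $x_{N+1}-x_k=v-\tilde w$ and $z_N-y_1=v_k-\tilde w$, we have
$$\|x_{N+1}-x_k\|^2=\|v\|^2+\|z_N-y_1\|^2-\|v_k\|^2+2\langle w,\tilde w\rangle.$$
Applying (24) with $u=y_1$, then (7), and then (24) with $u=z_n$, we obtain
$$\|x_{N+1}-x_k\|^2\le\|v\|^2-\big(1-(1-q)\sigma^{m-1}\big)\|v_k\|^2-2\delta_N+2\langle w,\tilde w\rangle,\tag{33}$$
$$\|x_n-x_i\|\le\sigma^{j-1}\|x_{N+1}-x_k\|,\tag{34}$$
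$$\|z_n-z_N\|^2\le(1-q)\sigma^{m-j}\|z_n-x_i\|^2+2\delta_n.\tag{35}$$
The last application is valid because either $i=N$ or step $n$ is accepted.

**Step 2: the case $\tau=0$.** Normalize $E_{N+1}=1$ and put $Q=q\|v\|^2$. On the steps considered, uniformly, $E_l=1+o(1)$, $a_l=o(1)$ and $\|v_l\|^2=\|v\|^2+o(1)$. For the last estimate, recall that $F(y_l)$ is constant within each block. Thus $Y=\frac{N-2}6Q+o(qN)$.

Let $\mathcal C$ and $\mathcal C^+$ be the sums of the $c_l$ over the two blocks. Then $\mathcal C\le S+o(qN)$ and $\mathcal C^+\le S^+$. A contradiction will follow from
$$\tfrac{N-2}3Q\le\mathcal C+\mathcal C^++o(qN).\tag{36}$$
This is immediate for $N=2$.

*Suppose $N\in\{3,4\}$.* Add (5) at $z_N$ for $u=y_1$ and $u=z_{N+1}$, and use (6):
$$Q\le\delta_{N+1}-\delta_N+\|p_N\|a_{N+1}-\tfrac13\|p_N\|^2+o(q).$$
By (25), $(N-2)\|p_N\|a_{N+1}\le3\psi^+(a_{N+1})+3\Psi((N-2)\|p_N\|)$. Using $r\le\|p_N\|\le a_N$, (26) and (27), we arrive at
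$$(N-2)Q\le3c_{N+1}+\tfrac23c_{N-1}+\kappa_Na_N^2+o(q),\qquad\kappa_3=\tfrac{28}{18},\quad\kappa_4=\tfrac{73}{18}.$$
By (28), $3c_1\ge\frac{29}{18}a_3^2$ when $N=3$, and $3(c_1+c_2)\ge\frac{81}{18}a_4^2$ when $N=4$. This proves (36) in both cases.

*Suppose $N\ge5$.* Take $m=\lfloor N/2\rfloor-1$, and put $\Pi=\frac{2m+1}3$ and $\Sigma=\sum_{l=k}^Na_l^2$. Then $\Pi\ge\frac{N-2}3$, $k\ge5$ and $k-2\ge m+1$. By (23) and (28),
$$\sum_{l\le k-2}c_l\ge\tfrac{m+1}2\Sigma+\tfrac32a_{k-1}^2.\tag{37}$$
In particular, $\sum_{l=k}^Na_l\le\sqrt{m\Sigma}=o(1)$. Each squared distance multiplied by $q$ below is therefore $\|v\|^2+o(1)$. We omit the resulting errors, whose total is $o(qN)$.

Apply (4) at step $n$ with $u=z_{i-1}=x_i-\frac13G_{i-1}$. This gives
$$\|z_n-x_i\|^2\le\|x_n-x_i\|^2-Q+\tfrac23a_na_{i-1}+2(\delta_{i-1}-\delta_N-\delta_n-B_n).$$
Combining it with (33)–(35), we get
$$\tfrac12\big(\|v\|^2-\|z_n-z_N\|^2\big)\ge\big(\Pi+\tfrac{j-1}3+\tfrac12\big)Q-\langle w,\tilde w\rangle-\tfrac13a_na_{i-1}-\delta_{i-1}+2\delta_N+B_n.$$
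By (11) with $u=z_N$, the left-hand side is at most $\frac23\sum_{N<l<n}D_l+D_n-\frac16a_n^2$.

We now use (25) in the next block, first with $x=\frac43r^+$ and then with $x=a_{i-1}$:
$$\tfrac23D_l\le c_l+\tfrac13Q+\tfrac12r^2\qquad(N<l<n),$$
$$D_n-\tfrac16a_n^2-B_n+\tfrac13a_na_{i-1}\le c_n+\tfrac12Q+\tfrac{11}{27}a_{k-1}^2.$$
It follows that
$$\Pi Q\le\mathcal C^++\tfrac{m-1}2r^2+\tfrac{11}{27}a_{k-1}^2+\langle w,\tilde w\rangle+\delta_{i-1}-2\delta_N.$$

By (23) and the Cauchy–Schwarz inequality, $\langle w,\tilde w\rangle\le\frac23\Pi\Sigma$. By (26) and (27),
$$\delta_{i-1}-2\delta_N\le\delta_{i-1}-2\delta_{N-1}+\tfrac43a_N^2+\tfrac23c_{N-1}\le\tfrac43a_N^2+\sum_{l=k-1}^{N-1}c_l.$$
Finally, since $ma_N^2\le\Sigma\le ma_{k-1}^2$ and $m(4-m)\le4$,
$$\tfrac{m-1}2r^2+\tfrac43a_N^2\le\tfrac12\Sigma+\tfrac56a_{k-1}^2,\qquad\tfrac23\Pi\Sigma=\big(\tfrac m2+\tfrac{4-m}{18}\big)\Sigma\le\tfrac m2\Sigma+\tfrac29a_{k-1}^2.$$
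As $\frac{11}{27}+\frac56+\frac29=\frac{79}{54}<\frac32$, inequality (37) completes the proof of (36).

**Step 3: the case $\tau>0$.** Let $\chi=e^{-2\tau/3}$, and define $\vartheta$ by $e^{-\vartheta}=\frac{1+3\chi}4$. The arithmetic–geometric mean inequality gives $0<\vartheta\le\tau/2$. Take $m=\lfloor N\vartheta/\tau\rfloor$, so that $\sigma^m\to e^{-\vartheta}$.

Normalize $E_{N+1}=\frac34$. The energies considered are bounded above and away from zero. By (29) and (30), $a_k=O(q)$ and $F(y_1)=O(q)$. Thus $\|v\|\to1$, and we may assume $\|w\|^2\to(e^\vartheta-1)W$ for some $W\ge0$. By (32),
$$e^S\ge\sigma^N\|v_1\|^2-o(1),\qquad e^{-S^+}\le\sigma^{-j}\|v_{n+1}\|^2+o(1).\tag{38}$$

At rejected steps, $\|v_{l+1}\|^2\le\sigma\|v_l\|^2-\frac43c_l$. In particular, $\|v_k\|^2\ge e^\vartheta-o(1)$ and $\|v_n\|^2\le\sigma^j+o(1)$. Now (33) gives
$$\|x_{N+1}-x_k\|^2\le2-e^\vartheta+2(e^\vartheta-1)W+o(1).$$
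By (7), $\|z_n-x_i\|\le\|x_n-x_i\|+a_i$. Use (35) if step $n$ is accepted, and $i=N$ otherwise. With (34), we find
$$\|z_n-z_N\|^2\le\sigma^{m+j}\|x_{N+1}-x_k\|^2+o(1).$$
Since $\|v_{n+1}\|^2\le\frac13\|v_n\|^2+\frac23\|z_n-z_N\|^2$, the second part of (38) becomes
$$e^{-S^+}\le\chi+(1-\chi)W+o(1).\tag{39}$$

To estimate $S$, consider the functions
$$\xi\in[0,\tau)\ \mapsto\ q^{-1}\sigma^{N-l}a_l,\qquad l=N-\lfloor N\xi/\tau\rfloor.$$
They are nondecreasing by (23), and locally uniformly bounded by (29). By Helly's theorem, we may assume that they converge pointwise to a nondecreasing function $a$.

We have $\sigma^{N-1}\|v_1\|^2\ge\|v_N\|^2+\frac43\sum_{l<N}\sigma^{N-1-l}c_l$. Hence (28), (38) and Fatou's lemma give
$$\liminf e^S\ge1+\frac32\int_0^\tau a^2e^\xi(1-e^{\xi-\tau})\,d\xi.$$
The definition of $w$ gives $\sqrt{(e^\vartheta-1)W}\le\int_0^\vartheta ae^\xi\,d\xi$.

The weight $e^\xi(1-e^{\xi-\tau})$ has mass $2\sinh^2(\tau/2)$. After normalization, it is at most $2e^\xi/(e^\tau-1)\le e^\xi/(e^\vartheta-1)$. The last function is a probability density on $[0,\vartheta]$. Since $a$ is nondecreasing, its mean under the first density is at least its mean under the second. Jensen's inequality yields
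$$\liminf e^S\ge1+\frac{3\sinh^2(\tau/2)}{e^\vartheta-1}W\ge1+\frac{1-\chi}\chi W.\tag{40}$$
Indeed, with $u=e^{-\tau/3}$, the last inequality follows from
$$(1+3u^2)\Big(1+\frac{u^2}{1+u}\Big)^2\ge(1+3u^2)(1+u^2)\ge1+4u^2\ge4u.$$

Together, (39) and (40) give $\liminf(S+S^+)\ge\frac23\tau$. This is a contradiction, since $\limsup Y\le\tau/3$ and $\varepsilon qN\to\frac32\varepsilon\tau>0$. $\square$

### 4.3 The rate

**Theorem 10.** *Let $\gamma=\frac23$ and $\varepsilon\in(0,\frac89)$. There is $q_0>0$ such that, whenever $s\le1/L$ and $\mu s\le q_0$, (M-APM) satisfies (2) with $\rho=(\frac89-\varepsilon)\mu s$.*

*Proof.* By (27), every step of a block satisfies $F(y_{l+1})\le F(z_N)+\frac34a_l^2$. Thus $q\|y_{l+1}\|\le r+O(\sqrt q)a_l$, and (13) gives $qF(y_l)\le\frac12r^2+O(\sqrt q)D_l$. It follows that
$$R_l+\tfrac q3\big(\theta_l\|v_l\|^2-\tfrac23\langle y_{l+1},G_l\rangle\big)\ge\tfrac89qE_l-\tfrac q6(1-2\theta_l)\|v_l\|^2-O(\sqrt q)D_l.$$

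Split an orbit of length $n$ into blocks of total length $n'$, followed by $n-n'$ rejected steps. Divide the last inequality by $E_l$, sum over the blocks and use (14):
$$(1+O(\sqrt q))\log\frac{E_0}{E_{n'}}\ge\tfrac89qn'+\sum_{\text{blocks}}(S-Y)-O(\sqrt q).$$
Apply Proposition 9, with $\varepsilon/4$, to every block but the last. By Lemma 8, the last one satisfies $Y\le\frac12S+\frac29C_0$. For small $q$, we conclude that $E_{n'}\le Ce^{-(8/9-\varepsilon/2)qn'}E_0$.

If $n>n'$, then (12), (23) and (30) give $E_n\le24q^{-2}\sigma^{2(n-n'-1)}E_{n'}$. Since $\sigma^2\le e^{-4q/3}$, the same bound holds for $E_n$, with a constant depending on $q$. Lemma 2 finishes the proof. $\square$

Since $c_2(\frac23)=\frac89$, Theorems 6 and 10 give our main result.

**Corollary 11.** *For $s\le1/L$, we have $\rho^*_{2/3}/(\mu s)\to\frac89$ as $\mu s\to0$. In particular, $\rho^*_{2/3}\sim\frac{8\mu}{9L}$ when $s=1/L$.*

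## 5 Comparison with related accelerated methods

**Theorem 12.** *Let $s\le1/L$ and $\mu s<1$.*

1. *For $\gamma\in(0,1]$, we have $\rho^*_\gamma\ge\gamma\mu s$. In particular, M-FISTA guarantees every $\rho<\mu s$, also at $s=1/L$.*
2. *For $\gamma\in(0,1)$ and $\varepsilon\in(0,1)$, G-APM guarantees $\rho=(1-\varepsilon)\mu s$ if $\mu s$ is small enough.*

*Proof.* By (6), $B_k\ge qF(y_{k+1})$. Let $U_k=F(y_k)+\frac{1-\gamma q}{2\gamma}\|v_k\|^2$. Then (12) gives
$$(1+\gamma q)U_{k+1}\le(1+q)F(y_{k+1})+\tfrac1{2\gamma}\|v_{k+1}\|^2\le U_k.$$
As $(1-q)E_k\le U_k\le E_k$, Lemma 2 proves the first statement.

For G-APM, (6) gives $q\|y_{k+1}\|\le a_k$. By (12) and (13),
$$D_k+\tfrac{bq}{2\gamma}\big(\|v_k\|^2-\gamma\langle y_{k+1},G_k\rangle\big)\ge\tfrac q{2\gamma}\|v_k\|^2+qF(y_{k+1})\ge qE_k-O(\sqrt q)D_k.$$
Divide by $E_k$ and sum, using (14) with $\theta_k\equiv1$. We get $(1+O(\sqrt q))\log(E_0/E_n)\ge qn-O(\sqrt q)$, and Lemma 2 applies again. $\square$

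**Remark 1.** The bounds of [13] remain valid. However, the advantage of $\gamma=\frac23$ over $\gamma=1$ in those bounds comes from the estimates used. For each fixed $\gamma\in(0,1)$ and small $\mu s$, Theorems 6 and 12 give $\rho^*_\gamma<\rho^*_1$.

## 6 Conclusions

At $\gamma=\frac23$ and $s=1/L$, the worst-case linear rate constant of (M-APM) is $\frac{8\mu}{9L}$ to leading order in $\mu/L$. For the other values $\gamma\in(0,1)$, the leading coefficient lies between $\gamma$ and $\inf_{N\ge2}c_N(\gamma)\le2\gamma$. Its decay as $\gamma\to0$ is caused by the monotonicity test, since G-APM keeps a coefficient of at least $1$.

We have not determined whether $\inf_Nc_N(\gamma)$ is exact for $\gamma\ne\frac23$. Our examples use a nonzero $g$ and a dimension that grows with $1/(\mu s)$, so they also leave open the constants for $g=0$ and for fixed dimension.

## References

[1] C. Bao, L. Chen, J. Li. The global R-linear convergence of Nesterov's accelerated gradient method with unknown strongly convex parameter. arXiv:2308.14080.

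[2] C. Bao, L. Chen, J. Li, D. Sun. On the nonoccurrence of gradient restart in Nesterov accelerated gradient method. arXiv:2610.26546.

[3] A. Beck, M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* 2 (2009).

[4] A. Beck, M. Teboulle. Fast gradient-based algorithms for constrained total variation image denoising and deblurring problems. *IEEE Trans. Image Process.* 18 (2009).

[5] G. Chen, M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM J. Optim.* 3 (1993).

[6] M. Fu, B. Shi. Lyapunov analysis for monotonically forward-backward accelerated algorithms. arXiv:2412.13527.

[7] D. Kim, J. A. Fessler. Optimized first-order methods for smooth convex minimization. *Math. Program.* 159 (2016).

[8] B. Li, B. Shi, Y.-X. Yuan. Linear convergence of forward-backward accelerated algorithms without knowledge of the modulus of strong convexity. *SIAM J. Optim.* 34 (2024).

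[9] D. Pasechnyuk-Vilensky, M. Takáč. Exact (non-)accelerations of heavy-ball discretizations. arXiv:2611.13584.

[10] S. Pokutta, B. Stellato. The exact worst-case asymptotic rate of Nesterov acceleration for strongly convex optimization. arXiv:2610.15125.

[11] E. K. Ryu. Nesterov flow may travel infinitely long to converge to a minimizer. arXiv:2604.06651.

[12] A. B. Taylor, J. M. Hendrickx, F. Glineur. Exact worst-case performance of first-order methods for composite convex optimization. *SIAM J. Optim.* 27 (2017).

[13] Z. Wang, J. Peypouquet. Convergence rate analysis for monotone accelerated proximal gradient method. arXiv:2507.00939.

[14] W. Zhang, M. Yan. Linear convergence of adaptive accelerated gradient methods: a unified framework. arXiv:2611.27366.

[15] M. V. W. Zibetti, E. S. Helou, R. R. Regatte, G. T. Herman. Monotone FISTA with variable acceleration for compressed sensing magnetic resonance imaging. *IEEE Trans. Comput. Imaging* 5 (2019).
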